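# STABILITY IN BATCH RL, ONE SAMPLE AT A TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithmic stability limits how far a batch reinforcement learning method can overfit. The main theorem of *Stability and Generalisation in Batch RL* (SGB) bounds the stability of partially fitted linear expected SARSA, using a hitting time and a recursion for conditional expectations. We give a one-page proof that needs neither. We bound, deterministically, the effect of replacing the sample used in a single update, and then sum over updates. The theorem cannot be proved exactly as printed, because it is false in two respects: its distribution shift term is negative, and two of its constants omit the feature dimension. We prove the corrected statement for all step-size constants, epoch lengths and horizons, and show by counterexample that both corrections are needed. When the feature bound also holds in Euclidean norm, we recover the learning-dependent term of SGB with exactly its printed constants.

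## 1 INTRODUCTION

A batch reinforcement learning (RL) agent sees a fixed set of transitions, but is judged on the distribution induced by a target policy. One way to relate the two is to ask how much the learned value function depends on any one transition. SGB studies this question for a temporal difference (TD) method with a target network. Its Theorem 1 gives a bound whose learning-dependent term has order $T^{q/(q+1)}/n$, for $T$ updates on $n$ transitions, where $q$ is proportional to the step-size constant.

The analysis is complicated by the fact that a perturbed transition may be drawn many times, at random moments. SGB conditions on its not being drawn early, and then follows the expected distance between two runs through the later draws.

We avoid following these two runs. The output is a deterministic function of the sequence of sampled transitions, so we can pass from one sequence to the other by changing one entry at a time. Each comparison then involves one perturbed update at a known time. Capping each comparison separately by the range of the loss produces the exponent $q/(q+1)$. The only probabilistic step is linearity of expectation.

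Our statement differs from the printed one in two places, listed in Section 4.3. Section 5 shows that the printed statement fails in both.

## 2 RELATED WORK

The algorithm, the off-distribution notion of stability and the form of the bound come from SGB, which builds on uniform stability (Bousquet & Elisseeff, 2002). Its proof, the only one we know for this algorithm, adapts Lemma 3.11 and Theorem 3.12 of Hardt et al. (2016). We compare with that proof as laid out in Section 4 of SGB, since its appendix was not available to us. Zhang et al. (2021) refine the analysis of Hardt et al., again through hitting times.

Changing one entry at a time is the standard hybrid argument, and it has close precedents in stability theory. Elisseeff et al. (2005) bound the stability of bagging by counting the copies of a point in a resample. London (2017) studies the effect of changing one sampled index in stochastic gradient descent, and bounds it for strongly convex objectives. Bounds along a fixed index sequence appear in Feldman & Vondrák (2019) for convex losses and in Nikolakakis et al. (2023), whose non-convex bound has order $T^q/n$. Our contribution is to use a time-dependent, capped version of this reduction, which gives the smaller exponent without conditioning.

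We also reuse several elementary estimates, all proved again below. From Hardt et al. we take the nonexpansiveness of a short convex gradient step, the bound on products of factors $1+O(1/t)$, and the scale separating early from late updates. From SGB we take the geometric bound on growth within an epoch, and the use of a maximum to make target updates nonexpansive. Our counterexample adapts the two-state divergence example of Tsitsiklis & Van Roy (1996).

## 3 PRELIMINARIES

We evaluate a policy $\pi$ in a Markov decision process (MDP) with discount $\gamma\in[0,1)$, rewards in $[-r_{max},r_{max}]$ and features $\phi(s,a)\in\mathbb R^d$. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 3.1 BATCH RL

For a transition $x=(s,a,r,s')$, write $\phi_x=\phi(s,a)$ and $\psi_x=\sum_{a'}\pi(a'|s')\phi(s',a')$. Given value parameters $w$ and target parameters $\bar w$, the TD error and the loss are

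$$\delta_x(w,\bar w)=\phi_x^\top w-r-\gamma\psi_x^\top\bar w,\qquad l(w;x)=\delta_x(w,w)^2 .$$

Let $\mathcal W=[-w_{max},w_{max}]^d$, and let $\Pi$ clip each coordinate to $[-w_{max},w_{max}]$.

---

**Algorithm 1** Partially Fitted Linear Expected SARSA

**Input:** dataset $D$ of $n$ transitions, $w_0\in\mathcal W$, step sizes $\alpha_t\ge 0$, epoch length $K$, horizon $T=NK$

1. Set $w=\bar w=w_0$.
2. For $t=1,\dots,T$:
   - draw an index $i_t$, and let $x_t$ be entry $i_t$ of $D$;
   - update $w\leftarrow w-\alpha_t\,\delta_{x_t}(w,\bar w)\,\phi_{x_t}$;
   - if $K$ divides $t$, set $w\leftarrow\Pi w$ and then $\bar w\leftarrow w$.
3. Return $\mathcal A(D)=w$.

---

**Conventions.** The sign of the update follows equation (5) of SGB; its pseudocode has the opposite sign. Nearest points in supremum norm are not unique, and we use the usual one, $\Pi$. The indices do not depend on the data, and each is uniform on $\{1,\dots,n\}$. Their joint law is arbitrary, so minibatches may be drawn with or without replacement.

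### 3.2 ALGORITHMIC STABILITY

Let the source distribution $\mathcal D$ and the target distribution $\mathcal D'$ share support, with density ratio $\rho(z)=P_{\mathcal D'}(z)/P_{\mathcal D}(z)$.

**Definition 1 (SGB)** *The uniform off-distribution stability of $\mathcal A$ is*

$$\epsilon=\sup_{D,\tilde D,z}\Big|\mathbb E_{\mathcal A}\big[l(\mathcal A(D);z)-\rho(z)\,l(\mathcal A(\tilde D);z)\big]\Big|,$$

*where $D$ and $\tilde D$ have size $n$ and differ in at most one entry.*

## 4 STABILITY IN BATCH RL

We first reduce stability to a deterministic quantity, then bound that quantity, and finally sum the bounds. We use the two assumptions of SGB.

**Assumption 1** *The features satisfy $\|\phi\|_\infty\le\phi_{max}$.*

**Assumption 2** *The supremum $\rho_{max}=\sup_z\rho(z)$ is finite.*

Let $\kappa\in(0,\sqrt d\,\phi_{max}]$ be any bound on the Euclidean norm of the features. The choice $\kappa=\sqrt d\,\phi_{max}$ is always valid, so this adds no assumption. By convexity, $\|\psi_x\|\le\kappa$ as well. With $\rho_{min}=\inf_z\rho(z)\ge0$, put

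$$\bar\rho=\max\{\rho_{max}-1,\;1-\rho_{min}\},\qquad B=(1+\gamma)d\phi_{max}w_{max}+r_{max}.$$

By the Cauchy–Schwarz inequality,

$$|\delta_x(w,\bar w)|\le h(w,\bar w):=\kappa\|w\|+\gamma\kappa\|\bar w\|+r_{max},\qquad\text{and } h\le B\text{ on }\mathcal W\times\mathcal W. \tag{1}$$

In particular, the loss of every output lies in $[0,B^2]$.

### 4.1 OFF-DISTRIBUTION STABILITY FROM SINGLE UPDATES

Call $(x_1,\dots,x_T)$ the *stream* of a run. It determines the output. Define the *sensitivity* $\Delta_t$ as the supremum of $|l(w;z)-l(w';z)|$ over test points $z$ and over outputs $w,w'$ of any two streams that differ only in position $t$.

**Lemma 1** *Under Assumptions 1 and 2,*

$$\epsilon\le\bar\rho B^2+\frac1n\sum_{t=1}^T\Delta_t .$$

All proofs are in the appendix. Here the idea is that position $t$ holds the perturbed transition with probability $1/n$, and costs at most $\Delta_t$ when it does.

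### 4.2 LINEAR PARTIALLY FITTED EXPECTED SARSA HAS DECAYING SENSITIVITY

Suppose that $\alpha_t\le c/t$ for some $c>0$, and write

$$\alpha=\max_t\alpha_t,\qquad \beta=(1+\gamma)\kappa^2,\qquad q=\beta c,\qquad \Lambda=(1+\alpha\kappa^2)^K .$$

**Lemma 2** *Under Assumption 1, for $1\le t\le T$,*

$$\Delta_t\le B^2g(t),\qquad\text{where } g(t)=\min\Big\{1,\ \frac{4q\Lambda}{t}\Big(\frac Tt\Big)^{q/2}\Big\}.$$

The replaced sample separates the parameters by $O(1/t)$. All later updates use common samples, and magnify the separation by at most $(T/t)^{q/2}$.

### 4.3 LINEAR PARTIALLY FITTED EXPECTED SARSA IS STABLE

Summing Lemma 2 over $t$ gives the main result.

**Theorem 1** *Under Assumptions 1 and 2, with $n\ge2$ and $\alpha_t\le c/t$, Algorithm 1 run for $T=NK$ updates satisfies*

$$\epsilon\le\bar\rho B^2+E, \tag{2}$$

*where*

$$E=B^{\frac{2\beta c}{\beta c+1}}\;\frac{1+\frac1{\beta c}}{n-1}\;\big(2M\sqrt d\,Lc\big)^{\frac1{\beta c+1}}\;T^{\frac{\beta c}{\beta c+1}},$$

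$$M=d^{3/2}(1+\gamma)^2\phi_{max}^2w_{max}+2\sqrt d\,(1+\gamma)\phi_{max}r_{max},$$

$$L=\kappa\big((1+\gamma)\kappa w_{max}+r_{max}\big)(1+\alpha\kappa^2)^K,\qquad \beta=(1+\gamma)\kappa^2 .$$

**Relation to the printed theorem.** SGB states

$$\epsilon\le(1-\rho_{max})B^2+\rho_{max}E,\qquad\text{with }\phi_{max}\text{ in place of }\kappa. \tag{3}$$

Our bound saves the factor $\rho_{max}$ on $E$ and does not need monotone step sizes. It makes two corrections.

1. The coefficient $1-\rho_{max}$ becomes $\bar\rho$. For $\rho_{max}\ge2$ this is just a change of sign. Without distribution shift, both coefficients vanish.
2. The feature bound inside $\beta$ and $L$ is Euclidean. If $\|\phi\|\le\phi_{max}$, we may take $\kappa=\phi_{max}$, and $E$ is exactly the printed term. If only Assumption 1 is known, we take $\kappa=\sqrt d\,\phi_{max}$. The constants $B$ and $M$ are as printed in either case.

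**What the proof no longer needs.** There is no hitting time and no counterpart of SGB's Lemma 4. There is no recursion for a conditional expectation, and hence no need for independent draws. We never consider two runs that have both different parameters and different samples. The burn-in time, which SGB must choose as an integer in $\{1,\dots,n\}$, is replaced by a real number at which an integral is split.

**Dependence on the target update period.** The proof uses $\Lambda$ only as an upper bound on $\prod(1+\alpha_s\kappa^2)$ over one epoch. This product is also at most $\exp(c\kappa^2\sum_{s\le K}1/s)\le(eK)^{c\kappa^2}$, which may therefore replace $(1+\alpha\kappa^2)^K$ in $L$. Since $c\kappa^2\le q$, its contribution to $E$ is a factor of at most $eK$. The exponential dependence on $K$ is thus avoidable for these step sizes.

## 5 COUNTEREXAMPLES TO THE PRINTED BOUND

Whenever $\rho_{max}>1$, the right side of (3) is negative for large $n$, because $E\to0$. Since $\epsilon\ge0$, (3) is false. The next result shows that $\bar\rho$ is the right replacement, and that the dimension causes a separate failure.

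**Proposition 1** *There are two-state MDPs with $\gamma=1/2$ and $\phi_{max}=r_{max}=1$ showing the following.*

*(a) For any prescribed $0<\rho_{min}<1<\rho_{max}$, one can have $\epsilon\ge\bar\rho$ for all $n$, $T$ and $w_{max}$.*

*(b) For any $d$, there is an instance with $\rho\equiv1$, $K=1$ and $c=16/d$ with this property: if constants $C,b>0$ satisfy $\epsilon\le C\,T^{bc/(bc+1)}/(n-1)$ for all $n\ge 2$ and all $T$, then $b\ge d/16$.*

In (a), $B\to1$ as $w_{max}\to0$, so the coefficient of $B^2$ in (2) cannot be lowered. In (b), the printed value is $b=(1+\gamma)\phi_{max}^2=3/2$. Hence for $d\ge25$ the printed exponent of $T$ is too small, even on-policy, and no constant factor can repair it. Under Assumption 1 alone, $\beta$ must grow linearly in $d$, as it does in Theorem 1.

## 6 CONCLUSIONS

The stability bound for partially fitted linear expected SARSA follows from a deterministic estimate for one replaced sample, the triangle inequality and one integral. The argument retains the constants of SGB, subject to two necessary corrections, and applies to any data-independent sampling scheme with uniform marginals. We do not claim that the exponent $q/(q+1)$ is optimal.

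## REFERENCES

[SGB] *Stability and Generalisation in Batch RL.* Manuscript.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

A. Elisseeff, T. Evgeniou and M. Pontil. Stability of randomized learning algorithms. *JMLR*, 6:55–79, 2005.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019. arXiv:1902.10710.

M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016. arXiv:1509.01240.

B. London. A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. *NIPS*, 2017. arXiv:1709.06617.

K. E. Nikolakakis, A. Karbasi and D. Kalogerias. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.

J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22:59–94, 1996.

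Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen and M. Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.

## A PROOF OF THE MAIN RESULT

### A.1 PROOF OF LEMMA 1

Let $D$ and $\tilde D$ agree outside entry $j$. Run the algorithm on both with the same indices, and let $l,\tilde l$ be the resulting losses at $z$. The two streams differ only at positions with $i_t=j$. Changing these positions one at a time gives

$$|l-\tilde l|\le\sum_{t=1}^T\mathbb 1\{i_t=j\}\,\Delta_t .$$

Now take expectations in $l-\rho(z)\tilde l=(l-\tilde l)+(1-\rho(z))\tilde l$, using $\Pr(i_t=j)=1/n$ and $|1-\rho(z)|\,\tilde l\le\bar\rho B^2$. ∎

### A.2 PROOF OF LEMMA 2

By (1), $\Delta_t\le B^2$. This settles the case $t\le4q\Lambda$, where $g(t)=1$. So assume $t>4q\Lambda$, which gives $\alpha_s\kappa^2\le q/s\le1$ for all $s\ge t$. Take two streams that differ only at $t$, and follow

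$$\zeta=\max\{\|w-w'\|,\ \|\bar w-\bar w'\|\}.$$

Neither clipping nor copying $w$ to $\bar w$ increases $\zeta$.

*Update $t$.* By (1), each epoch starts with $h\le B$, and each update increases $h$ by at most $\alpha\kappa^2|\delta|\le\alpha\kappa^2h$. Hence $|\delta|\le\Lambda B$ throughout any run. The two runs agree before update $t$, so just after it $\zeta\le2c\kappa\Lambda B/t$.

*Updates $s>t$.* Both runs use the same transition $x$, so $w-w'$ becomes

$$(I-\alpha_s\phi_x\phi_x^\top)(w-w')+\alpha_s\gamma\,\phi_x\psi_x^\top(\bar w-\bar w').$$

The first matrix is symmetric with eigenvalues in $[0,1]$. Thus $\zeta$ grows by a factor of at most $1+\gamma c\kappa^2/s\le e^{q/(2s)}$, using $2\gamma\le1+\gamma$. As $\sum_{s=t+1}^T1/s\le\log(T/t)$, these factors multiply to at most $(T/t)^{q/2}$.

*The loss.* At any $z$, the TD errors of the two outputs lie in $[-B,B]$ and differ by at most $(1+\gamma)\kappa\zeta$. Their squares therefore differ by at most

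$$2B(1+\gamma)\kappa\cdot\frac{2c\kappa\Lambda B}{t}\Big(\frac Tt\Big)^{q/2}=B^2\,\frac{4q\Lambda}{t}\Big(\frac Tt\Big)^{q/2}.\qquad∎$$

### A.3 PROOF OF THEOREM 1

Let $\tau=(2q\Lambda T^q)^{1/(q+1)}$. We claim that $\sum_{t=1}^Tg(t)\le(1+1/q)\tau$. If $\tau\ge T$, this follows from $g\le1$. Otherwise put $y=(T/\tau)^{q/2}$. Since $g$ is nonincreasing on $(0,\infty)$ and $4(y-1)\le y^2$,

$$\sum_{t=1}^Tg(t)\le\tau+\int_\tau^T\frac{4q\Lambda}{u}\Big(\frac Tu\Big)^{q/2}du=\tau+8\Lambda(y-1)\le\tau+2\Lambda y^2=\Big(1+\frac1q\Big)\tau .$$

Lemmas 1 and 2 now give

$$\epsilon\le\bar\rho B^2+B^{\frac{2q}{q+1}}\;\frac{1+1/q}{n}\;\big(2q\Lambda B^2\big)^{\frac1{q+1}}\;T^{\frac q{q+1}}. \tag{4}$$

It remains to compare constants. By definition, $M\sqrt d=(1+\gamma)d\phi_{max}(B+r_{max})$. Also $d\phi_{max}L\ge\kappa^2\Lambda B$, because $d\phi_{max}\ge\kappa$. Hence $M\sqrt d\,Lc\ge q\Lambda B^2$, and the last term of (4) is at most $E$. ∎

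## B PROOF OF PROPOSITION 1

Take one action and two states, with $\phi(s_1)=\frac14\mathbf 1$ and $\phi(s_2)=\mathbf 1$, where $\mathbf 1\in\mathbb R^d$ is the all-ones vector. From either state, the next state is $s_2$ with probability $\eta\in(0,1)$, and the reward is an independent fair bit. Let $\gamma=1/2$ and $w_0=0$.

The target $\mathcal D'$ is the stationary law of transitions, which start in $s_2$ with probability $\eta$. Under the source $\mathcal D$, they start in $s_2$ with probability $\mu\in(0,1)$. Write $x^r$ for the transition from $s_1$ to $s_2$ with reward $r$, and let $D$ consist of $n$ copies of $x^0$. On $D$, the parameters remain $0$.

**(a)** Choose $\mu=(\rho_{max}-1)/(\rho_{max}-\rho_{min})$ and $\eta=\mu\rho_{min}$. Then $\rho$ equals $\rho_{min}$ on transitions from $s_2$ and $\rho_{max}$ on transitions from $s_1$. Take $\tilde D=D$. Every $z$ with reward $1$ has $l(0;z)=1$, so $\epsilon\ge|1-\rho(z)|$. Such transitions start from both states, and so $\epsilon\ge\bar\rho$.

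**(b)** Choose $\mu=\eta$, $w_{max}=1$, $K=1$, $\alpha_t=16/(dt)$ and independent indices. Form $\tilde D$ by replacing one entry of $D$ with $x^1$. Since $\delta_{x^r}(v\mathbf 1,v\mathbf 1)=-dv/4-r$, the iterates on $\tilde D$ are $v_t\mathbf 1$, where

$$v_0=0,\qquad v_t=\min\Big\{1,\ \frac{t+1}{t}\,v_{t-1}+\frac{4r_t}{dt}\Big\}$$

and $r_t\in\{0,1\}$ is the sampled reward. If $r_t=1$, the later factors telescope to give

$$v_T\ge\min\Big\{1,\ \frac{4(T+1)}{d\,t(t+1)}\Big\}.$$

Let $T=dm^2$ for a positive integer $m$. A draw of $x^1$ at any time $t\le m$ then forces $v_T=1$. At the test point $x^0$ we have $l(\mathbf 1;x^0)=d^2/16$ and $l(0;x^0)=0$. As losses are nonnegative,

$$\epsilon\ge\frac{d^2}{16}\Big(1-\big(1-\tfrac1n\big)^m\Big).$$

Multiply by $n-1$ and let $n\to\infty$. The assumed upper bound gives $d^2m/16\le C(dm^2)^{bc/(bc+1)}$ for every $m$. This forces $bc/(bc+1)\ge1/2$, that is, $b\ge1/c=d/16$. ∎
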